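# Near-Optimal Connected Router Deployment on Unit Disk Graphs with Local Submodular Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuo, Lin and Tsai asked how to place $k$ routers so that they form a connected network and maximize a nondecreasing submodular function. We study this problem on unit disk graphs for *local* functions, under which groups of routers more than a fixed distance apart contribute additively. Suppose that a fraction $\alpha$ of the optimum can be attained when connectivity is ignored and some sites are preselected. For every fixed $\varepsilon>0$, we give randomized algorithms that attain $\alpha-\varepsilon$ with connectivity in three settings:

1. in polynomial time for arbitrary site costs, if the budget may be exceeded by a factor $1+\varepsilon$;
2. in polynomial time for unit costs and at most $k$ routers, if the function is local in hop distance;
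3. in quasi-polynomial time for unit costs and at most $k$ routers, for every local function.

One can always take $\alpha=1-1/e$, which is optimal in the second setting. With unit costs, $\alpha$ can be arbitrarily close to 1 for the number of covered users, and for throughput when data rates do not increase with distance.

## I. INTRODUCTION

Every router of a mesh network needs a path to the gateway, so a planner with few routers must divide them between serving users and relaying traffic. Kuo, Lin and Tsai [1] modeled this task as maximizing a nondecreasing submodular function over connected sets of $k$ sites, and gave an $O(\sqrt k)$-approximation. Their aim was one algorithm for many deployment goals. Their main examples were Maximum Connected Coverage (MCC) and Maximum Throughput Connected Coverage (MTCC), both on unit disk graphs.

Later work used the fact that distant routers do not compete for users, and guaranteed a small constant fraction of the optimum [2]–[5]. Without connectivity, the fraction $1-1/e$ is attainable for every nondecreasing submodular function [6], and $1-\varepsilon$ is attainable for coverage by disks [7]. This leaves a basic question: how much of the gap is caused by connectivity?

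We show that on unit disk graphs essentially none of it is, in the settings below. Here $\alpha$ is the fraction attainable without connectivity (Definition 2). All algorithms are randomized, and $\varepsilon$ and the range of locality are fixed.

| Function | Costs | Cost of output | Fraction of optimum | Time | Result |
|---|---|---|---|---|---|
| local | arbitrary | $\le(1+\varepsilon)B$ | $\alpha-\varepsilon$ | polynomial | Theorem 1 |
| local | arbitrary | $\le B$ | $\alpha/2-\varepsilon$ | polynomial | Corollary 1 |
| hop-local | unit | $\le k$ | $\alpha-\varepsilon$ | polynomial | Theorem 2 |
| local | unit | $\le k$ | $\alpha-\varepsilon$ | $n^{O(\log^5n)}$ | Theorem 3 |

The main consequences are these.

- MCC has a quasi-polynomial-time approximation scheme with at most $k$ routers, and a polynomial-time one with $(1+\varepsilon)k$ routers. The same holds for MTCC when rates do not increase with distance.
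- These problems have a polynomial-time approximation scheme (PTAS) with at most $k$ routers if sites that can serve a common user are a bounded number of hops apart. This includes rectangular grids of sites and budgeted connected dominating set on unit disk graphs.
- For hop-local submodular functions on unit disk graphs with unit costs, the polynomial-time approximation threshold is exactly $1-1/e$.

We do not obtain a PTAS with at most $k$ routers for every instance of MCC.

There are two main difficulties. First, two routers may share users although every path between them is long. A decomposition must therefore respect both network distances and these interactions. Second, deleting even $\varepsilon k$ surplus routers can destroy half of the value. To meet the budget exactly, we charge all errors to routers that the optimum could have saved.

Section II gives the definitions and a decomposition of planar graphs. Section III treats heterogeneous costs, and Section IV removes the surplus for unit costs. Section V gives the applications, Section VI discusses related work, and Section VII concludes.

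## II. LOCAL FUNCTIONS AND PLANAR DECOMPOSITION

### A. Preliminaries

Let $V$ be a set of $n$ points in the plane, called *sites*. The unit disk graph $G$ joins sites at distance at most 1. A set $S$ is *connected* if $G[S]$ is connected. In that case $G[S]$ has a spanning tree of maximum degree at most 6, namely a Euclidean minimum spanning tree.

Throughout, $f$ is a nondecreasing submodular function on the subsets of $V$ with $f(\emptyset)=0$, given by a value oracle.

**Definition 1.** The function $f$ is *$\rho$-local* if $f(A\cup A')=f(A)+f(A')$ whenever every site of $A$ is at Euclidean distance more than $\rho$ from every site of $A'$. It is *$h$-hop-local* if this equality holds whenever $A$ and $A'$ are more than $h$ hops apart in $G$.

Every $h$-hop-local function is $h$-local.

**Problem 1** (MCSB and MCS [1]). Given costs $w:V\to\mathbb Z^+$ and a budget $B$, the MCSB problem asks for a connected set $S$ with $w(S)\le B$ that maximizes $f(S)$. The MCS problem is the case $w\equiv1$ and $B=k$. We write $OPT$ for the optimal value.

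**Definition 2.** An *$\alpha$-routine* for $f$ is a polynomial-time algorithm that takes disjoint sets $Z,W\subseteq V$, costs on $W$, and a budget $b$. It returns a set $A\subseteq W$ of cost at most $b$ for which $f(Z\cup A)$ is at least $\alpha$ times the maximum possible. For MCS, the routine need only handle equal costs.

**Lemma 1.** For every $S\subseteq V$ there are *shares* $p(v)\ge0$, $v\in S$, such that $p(S)=f(S)$ and $f(A)\ge p(A)$ for all $A\subseteq S$.

*Proof:* Order $S$, and let $p(v)$ be the marginal value of $v$ over its predecessors. The marginal value of $v$ over its predecessors in $A$ is no smaller. ∎

### B. Decomposing a Planar Graph

We use the following theorem of Bousquet et al. [8, Theorem 2], whose proof gives an efficient algorithm. *If a family of balls in a planar graph has at most $\nu$ pairwise disjoint members, then $O(\nu)$ vertices meet all its members.* It extends to positive integer edge lengths: subdivide the edges, and replace each chosen subdivision vertex by both ends of its edge.

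In a rooted forest, a *root path* runs from a vertex to its root.

**Lemma 2.** Let $\Gamma$ be a planar graph with nonnegative vertex weights, and let $F$ be a spanning forest with $m$ rooted trees. In polynomial time one can find $O(\sqrt m)$ root paths whose removal leaves components of at most half the total weight.

*Proof:* Assume that $\Gamma$ has at least three vertices, and triangulate it. Let $\Gamma^*$ be the graph on the faces whose edges are dual to the edges outside $F$. It is connected and planar, and by Euler's formula it has $m-1$ independent cycles. Its grid minors therefore have side $O(\sqrt m)$, so its treewidth is $O(\sqrt m)$.

Move the weight of each vertex to an incident face. Find $O(\sqrt m)$ faces whose removal splits $\Gamma^*$ into components of at most half the weight. Remove from $\Gamma$ the root paths of their corners.

If $v$ survives, then no chosen face touches the subtree $F_v$ of its descendants. A walk around $F_v$ visits all faces touching $F_v$ in cyclic order. It crosses at most one edge of $F$, the parent edge of $v$. Hence all faces at $v$ lie in one remaining component of $\Gamma^*$. Adjacent surviving vertices share a face, and the lemma follows. ∎

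**Lemma 3.** Let $H$ be a planar graph with $N\ge2$ vertices and integer edge lengths $1\le\ell(e)\le\Lambda$, and let $0<\eta<1$. In time polynomial in $N$, $\Lambda$ and $1/\eta$, one can sample

- a set $U\subseteq V(H)$ of *absorbed* vertices, and a map $\pi:V(H)\to V(H)$ that fixes every vertex outside $U$;
- a graph $H'$ with $\pi(V(H))\subseteq V(H')\subseteq V(H)$, in which each edge $xy$ has length $d_H(x,y)$;
- a tree decomposition of $H'$ of width $O(\eta^{-1}\log N)$.

They satisfy the following.

1) $\Pr[v\in U]\le\eta$ for every $v$, and $H-U$ is a subgraph of $H'$.

2) For every edge $e=uv$ of $H$, the detour $\delta(e)=\max\{0,\ d_{H'}(\pi(u),\pi(v))-\ell(e)\}$ has expectation at most $\eta\ell(e)$.

The construction is Algorithm 1, started on each component of $H$. It takes an integer $\tau$ and positive vertex weights $\mu$, both chosen later. Each call is a *step*, and its argument $R$ is its *region*. A step cuts its region along a few shortest paths, thickened into random cones. Removed vertices are grouped into disjoint connected *parts*.

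> **Algorithm 1:** Step$(R)$
>
> 1. Let $\partial$ be the set of parts adjacent to $R$. Form $\Gamma$ from $H[R]$ by adding each part of $\partial$ as one contracted vertex, with its edges to $R$.
> 2. Find a nonempty set $Y\subseteq R$ of size $O(\tau^2)$ that meets every ball of $H[R]$ of weight more than $\mu(R)/\tau^2$.
> 3. Put $\phi(u)=d_\Gamma(u,Y\cup\partial)$, and take a shortest-path forest rooted at $Y\cup\partial$.
> 4. Apply Lemma 2 twice, with unit weights on $R$ and with unit weights on $\partial$. Let $P_1,P_2,\dots$ be the chosen paths with their roots deleted, omitting empty ones. The path $P_i$ runs from $v_i$ to its *hub* $z_i$, the vertex next to the root.
> 5. Draw $\theta$ uniformly from $[0,1/4]$. Define the *cones* $K_i=\{u\in R\setminus Y: d_\Gamma(u,P_i)\le\theta\phi(u)\}$.
> 6. Absorb every $u\in\bigcup_iK_i$. Let $\pi(u)$ be the hub of the first cone containing $u$. Let $\sigma(u)$ be the hub nearest to $u$ in $H[\bigcup_iK_i]$, with ties broken by a fixed order. Each class of $\sigma$ becomes a part.
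> 7. Call each root $y\in Y$ of a chosen path a *pivot*. Make $\{y\}$ a part, and put $\pi(y)=\sigma(y)=y$.
> 8. Remove the new parts, and recurse on each component of the rest of $R$.

Line 2 is possible by [8], since fewer than $\tau^2$ such balls are disjoint. The classes of $\sigma$ are Voronoi cells and hence connected. Thus $\Gamma$ is always a minor of $H$, and so is planar.

**Claim 1.** Let $B_i=\{x:d_\Gamma(v_i,x)<\phi(v_i)\}$. Then $B_i\subseteq R$ and $\mu(B_i)\le\mu(R)/\tau^2$. Moreover, for every $u\in K_i$:

(a) $H[K_i]$ contains a path from $u$ to $z_i$ of length at most $3\phi(u)/2$;

(b) every vertex $x$ with $d_H(u,x)<\phi(u)/2$ lies in $B_i$.

*Proof:* A path that starts at $v\in R$ and has length less than $\phi(v)$ stays in $R\setminus Y$. So $B_i$ is a ball of $H[R]$ that misses $Y$, which proves the first assertion.

Let $y$ be a vertex of $P_i$ nearest to $u$. Then $3\phi(u)/4\le\phi(y)\le5\phi(u)/4$. A vertex $u'$ at distance $s$ from $u$ on a shortest path to $y$ satisfies
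$$d_\Gamma(u',P_i)\le\theta\phi(u)-s\le\theta\phi(u').$$
So this path lies in $K_i$, and continuing along $P_i$ proves (a). For (b),
$$d_\Gamma(v_i,x)<\phi(v_i)-\phi(y)+\phi(u)/4+\phi(u)/2\le\phi(v_i).\qquad∎$$

*Proof of Lemma 3:* The vertices of $H'$ are the hubs and pivots. Join $\sigma(u)$ and $\sigma(v)$ for each edge $uv$ of $H$ on which they differ, and join every two hubs of the same step. Every unabsorbed vertex eventually becomes a pivot, so $H-U\subseteq H'$.

*Width.* A step chooses $s=O(\sqrt{\tau^2+|\partial|})$ paths. Each child region has at most $|R|/2$ vertices. It is adjacent to at most $|\partial|/2$ old parts that are not chosen roots, at most $s$ roots, and at most $s$ other new parts. By induction, $|\partial|$ and $s$ are $O(\tau)$ throughout, and the recursion has depth $O(\log N)$.

Give each step a bag holding the $\sigma$-values of the parts in $\partial$ and of its new parts. A part appears in the step that creates it and in the descendants whose regions are adjacent to it. These steps form a subtree. An edge $\sigma(u)\sigma(v)$ is covered when the later of $u$ and $v$ is removed. We thus have a tree decomposition of width $O(\tau)$.

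*Detours.* Let $\chi(u)$ count the balls $B_i$, over all steps, that contain $u$. By Claim 1(b), $\chi(u)\ge1$ if $u$ is absorbed.

Fix an edge $e=uv$ of length $\ell$. If both ends are absorbed in one step and lie in the same cones, then $\delta(e)=0$. Otherwise use the walk $\pi(u),\sigma(u),\sigma(v),\pi(v)$. By Claim 1(a), each absorbed end $x$ adds at most $5\phi(x)$ to the length $\ell$. Here $\phi$ belongs to the step that absorbs $x$, and some cone of that step contains exactly one end of $e$.

Condition on the history before a step draws $\theta$. The event $u\in K_i,\ v\notin K_i$ requires $u\in B_i$. We show that its probability is at most $10\ell/\phi(u)$. This is trivial if $\ell\ge\phi(u)/2$. Otherwise $v\in R\setminus Y$, and with $a=d_\Gamma(u,P_i)\le\phi(u)/4$, the event forces
$$\frac a{\phi(u)}\le\theta<\frac{a+\ell}{\phi(u)-\ell}.$$
This interval has length at most $5\ell/(2\phi(u))$, as required.

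On this event, the step adds at most $10\phi(u)+5\ell$ to the walk. Summing over steps, cones and both orientations of $e$ gives
$$\mathbb E\,\delta(e)\le105\,\ell\,\bigl(\mathbb E\chi(u)+\mathbb E\chi(v)\bigr).\tag{1}$$

*Choice of $\mu$.* Regions at equal depth are disjoint. By Claim 1, every run therefore satisfies
$$\sum_u\mu(u)\chi(u)\le\gamma\sum_u\mu(u),\qquad\text{where }\gamma=\Theta(\log N/\tau).$$
Also $\chi\le L$ for some $L=O(\tau\log N)$.

Start with $\mu\equiv1$ and perform $J=\lceil L\ln N/\gamma\rceil$ runs. After run $j$, multiply each $\mu(u)$ by $1+\chi_j(u)/L$. The final total weight is at most $Ne^{\gamma J/L}$, while the final weight of $u$ is at least $2^{\sum_j\chi_j(u)/L}$. Hence $\frac1J\sum_j\chi_j(u)\le3\gamma$ for every $u$.

Output a uniformly random run. Then $\mathbb E\chi(u)\le3\gamma$, and (1) still holds. Taking $\tau$ to be a large multiple of $\eta^{-1}\log N$ completes the proof. ∎

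For use in Section IV-C, call a vertex $x$ *exposed* if $\chi(x)\ge1$. This has probability at most $\eta$. Claim 1 gives:

> (E) If a step absorbs $u$, then every vertex within distance $d_H(u,\pi(u))/4$ of $u$ is exposed and lies in the region of that step.

## III. DEPLOYMENT WITH HETEROGENEOUS COSTS

### A. Problem Definition

Section IV needs a version of MCSB with several terminals.

**Problem 2.** We are given nonnegative site costs $w$, a budget $B>0$, and $g\ge1$ sites called *terminals*, partitioned into *groups*. A set $S$ is *admissible* if

1) $S$ contains all terminals,
2) each group lies in one component of $G[S]$,
3) each component of $G[S]$ contains a terminal.

The goal is to maximize $f(S)$ over admissible sets with $w(S)\le B$.

A single terminal models a prescribed gateway. Trying every site as that terminal gives MCSB.

### B. Approximation Algorithm

In this subsection $f$ is $\rho$-local, $\varepsilon\le1$, and hidden constants depend only on $g$ and $\rho$.

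We may assume that the costs and $B$ are positive integers of size $O(n/\varepsilon)$, and that no cost exceeds $B$. Unit costs need no change. Otherwise, delete the sites costlier than $B$, replace $w(v)$ by $\lfloor nw(v)/(\varepsilon B)\rfloor+1$, and replace $B$ by $\lfloor n/\varepsilon\rfloor+n$. Feasible sets remain feasible. A violation by a factor $1+\varepsilon$ in the new costs is at most $(1+\varepsilon)^2$ in the old ones.

*Cells and ports.* Partition the plane into half-open square *cells* of side $1/2$. The sites of a cell form a clique, and their neighbors lie in at most 24 other cells. For each pair of cells joined by an edge of $G$, fix such an edge $uv$ minimizing $w(u)+w(v)$, and call it their *link*. The *ports* are the ends of links, the terminals, and one site from each nonempty cell. Each cell has $O(1)$ ports.

*Blocks.* Group the cells into $D\times D$ *blocks* with a uniformly random shift, and ignore blocks without sites. The *core* $C_\beta$ of a block $\beta$ is the set of its sites at distance more than $\rho$ from its boundary. By locality, $f$ is additive over different cores.

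*The planar graph.* We draw two kinds of straight segments.

- *Real segments* are the links and the segments between two ports of one cell. The real segment $uv$ has length $\ell(uv)=w(u)+w(v)$.
- *Frame segments* join each port to the center of its cell, and join the centers of side-adjacent cells of one block. They have length $3B$, so they are too expensive to use.

Let $H$ be the resulting arrangement. Its vertices are the ports, the segment ends and the crossing points. The length of an edge is the least length of a segment containing it.

Each segment consists of $O(1)$ edges of $H$. The frame segments of a block form its *frame*, a connected subgraph with $O(D^2)$ vertices that contains all its ports. Different frames are disjoint. Frames keep sites that may share users together in the decomposition, even when those sites are far apart in $G$.

> **Algorithm 2:** Approximation algorithm for Problem 2
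>
> 1. Choose the blocks and construct $H$.
> 2. Apply Lemma 3 to $H$ with $\eta=D^{-3}$.
> 3. Call a block *intact* if its frame has no absorbed vertex. Stop if some terminal lies in a block that is not intact.
> 4. For each intact block $\beta$, list its *skeletons*. These are the sets $Z$ of $O(D^2)$ sites of $\beta$ that contain its terminals and have a port in each component of $G[Z]$.
> 5. For each skeleton $Z$ and integer $0\le b\le B$, let $W$ be the set of sites of $C_\beta\setminus Z$ in cells met by $Z$. Run the $\alpha$-routine on $(Z\cap C_\beta,W,b)$, obtaining $A$. Record the *option* $Z\cup A$, with cost $w(Z\cup A)$ and value $f((Z\cup A)\cap C_\beta)$.
> 6. Find a valid plan of maximum value among those of cost at most $(1+\varepsilon)B$, and convert it to a deployment.

A *plan* consists of one option for each intact block and a set of edges of $H'$. Its cost is the total cost of the options plus the total length of the edges. Its value is the total value of the options.

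The *nodes* of a plan are the ports in its skeletons and the ends of its edges. Two nodes are adjacent if they are joined by a chosen edge or lie in one component of a chosen skeleton. The plan is *valid* if each group lies in one component of this graph and each component contains a terminal.

**Claim 2.** A valid plan of cost less than $3B$ yields an admissible set of no greater cost and no smaller value.

*Proof:* Expand each chosen edge into a shortest path of $H$. Every edge of $H$ used has length less than $3B$, so it lies on a real segment of the same length. Take both ends of each such segment, together with the chosen options. The total cost is at most that of the plan.

If two real segments meet, each has an end within Euclidean distance $1/2$ of the meeting point. Their ends therefore form a connected set. Likewise, a port on a real segment equals or is adjacent to its ends. Every site of an option shares a cell with a site of its skeleton. Hence each component of the plan becomes a connected set. The bound on the value follows from monotonicity and additivity over cores. ∎

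**Claim 3.** Let $S$ be admissible with $w(S)\le B$, and let $D$ be a sufficiently large multiple of $1/\varepsilon$. With probability at least $1/2$, Line 3 does not stop and some valid plan has cost at most $(1+\varepsilon)B$ and value at least $\alpha(1-\varepsilon)f(S)$.

*Proof:* Take the links of all pairs of cells joined by an edge of $G[S]$. Call their ends and the terminals *active*. Let $\Sigma$ consist of these links and all segments between two active ports of one cell.

An active port costs at most as much as the sites of $S$ in the surrounding $5\times5$ cells, because links are cheapest edges. Hence
$$\sum_{e\in\Sigma}\ell(e)=O(w(S)).\tag{2}$$

*Buy* each segment of $\Sigma$ unless both its ends lie in one intact block. For every edge $uv$ of $H$ on a bought segment, put a shortest path of $H'$ from $\pi(u)$ to $\pi(v)$ into the plan.

For an intact block $\beta$, let $S_\beta$ consist of the sites of $S$ in $\beta$ and the ends of bought segments in $\beta$. Each component of $G[S_\beta]$ contains a port. Indeed, if it contains no terminal, then an edge of $G[S]$ leaves $\beta$ from one of its cells, and the corresponding link is bought.

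Let $Z\subseteq S_\beta$ contain all ports of $S_\beta$, one site from each occupied cell, and the ends of one edge for each pair of cells joined in $G[S_\beta]$. This is a skeleton, and it connects the same cells as $S_\beta$. Choose the option for $Z$ and $b=w(S_\beta\setminus Z)$. It has cost at most $w(S_\beta)$ and value at least $\alpha f(S\cap C_\beta)$.

Suppose that all terminals lie in intact blocks. Each cell occupied by $S$ determines one component of the plan. In an intact block, it is the component given by the skeleton. In any other block, it is the component containing the $\pi$-images of the active ports of the cell, which are joined through bought segments.

Two cells joined in $G[S]$ determine the same component, through either a skeleton or a bought link. Every node of the plan lies in one of these components. Since $S$ is admissible, the plan is valid.

A block fails to be intact with probability $O(D^2\eta)=O(1/D)$. A segment of $\Sigma$ has its ends in different blocks with probability $O(1/D)$. So it is bought with probability $O(1/D)$. When bought, it adds at most $O(\ell(e))$ to the cost, plus the detours of its $O(1)$ edges. By (2) and Lemma 3, these additions have expected total $O(w(S)/D)$.

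Similarly, each site lies outside the cores of the intact blocks with probability $O(1/D)$. By Lemma 1, the expected share lost is $O(f(S)/D)$. Line 3 stops with probability $O(1/D)$. Markov's inequality completes the proof. ∎

**Claim 4.** Line 6 can be carried out in time $n^{O(D^5)}$.

*Proof:* Add the ports of each intact block to every bag that meets its frame. An intact frame is connected in $H'$ by Lemma 3, so this gives a tree decomposition. Add the terminals to all bags. The width is $O(D^5\log n)$ for fixed $D$ and large $n$. Each edge of $H'$ and each intact block can now be assigned to a bag containing all its ends or ports.

We use the rank-based method of [9]. Guess the partition $\Pi$ of the terminals into components of the plan, with each group inside one class. Process the decomposition from the leaves. Keep only partial plans in which every component meets the current bag. Such a plan is described by its cost, its value, the set $Q$ of bag vertices it uses (always including the terminals), and its connectivity partition $P$ of $Q$.

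Consider a completion whose components all meet $Q$, and let it induce the partition $P'$ of $Q$. Label each element of $Q$ by a class of $\Pi$ and a bit. Require that each terminal receives its own class, and that the first terminal of each class receives bit 0. Count the labelings that are constant on the classes of both $P$ and $P'$.

The count is zero if $P\vee P'$ joins different classes of $\Pi$. Otherwise it is a product over the classes of $P\vee P'$. The factor is 1 for a class containing a first terminal, 2 for a class containing only other terminals, and $2|\Pi|$ for a class without terminals. So the count is odd exactly when the completed plan is valid with terminal partition $\Pi$.

This parity is an inner product $\langle x_P,x_{P'}\rangle$ over $\mathbb F_2$, where $x_P$ indicates the labelings consistent with $P$. For each $Q$ and each cost, scan the partial plans by decreasing value and retain a basis of their vectors. If a discarded plan fits a completion, then by linearity so does a retained plan of at least the same value.

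At most $(2g)^{|Q|}$ plans are retained for each $Q$ and cost. The usual introduce, forget and join operations take time polynomial in the table size. ∎

Claims 2–4, with $\varepsilon$ rescaled, give the following result.

**Theorem 1.** Fix $\varepsilon$, $\rho$ and $g$. Let $f$ be $\rho$-local with an $\alpha$-routine. A randomized polynomial-time algorithm for Problem 2, and hence for MCSB on unit disk graphs, returns with probability at least $1/2$ a solution of cost at most $(1+\varepsilon)B$ and value at least $\alpha(1-\varepsilon)OPT$.

Every returned set is admissible and meets the cost bound, so repetition amplifies the success probability.

**Corollary 1.** Under the same assumptions, MCSB on unit disk graphs has a randomized polynomial-time $(\alpha/2-\varepsilon)$-approximation that respects the budget.

*Proof:* Guess the costliest site $r$ of an optimal solution, and delete all costlier sites. Put $B'=B-w(r)$, and assume $B'>0$. Apply Theorem 1 with $\varepsilon\le1/3$, budget $B'$, and $r$ as a terminal of cost zero. If all costs were equal, the routine still sees only equal costs.

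Suppose that the output $S$ has true cost $B+x$, where $0<x\le B'/3$. Delete a weighted centroid from a spanning tree of $S$. The resulting components cost at most $w(S)/2$ each, and more than $B'$ in total.

If a component $C$ costs at least $x$, then $C$ and $S\setminus C$ are both feasible. Otherwise the components can be split into two collections of cost at least $x$ each, and deleting either collection from $S$ leaves a feasible set. In both cases two feasible sets cover $S$, so one has value at least $f(S)/2$. ∎

## IV. DEPLOYMENT WITH AT MOST $k$ ROUTERS

All costs in this section are 1.

### A. Creating Spare Routers

For $X\subseteq V$, let the *level* $L_j$ be the set of sites exactly $j$ hops from $X$. We show that a near-optimal solution has few sites on each level, apart from a set $I$ whose size is proportional to the number of spare routers.

**Lemma 4.** For some $M=O(1/\varepsilon)$ depending only on $\varepsilon$, there are a connected set $S$ and disjoint sets $X,I\subseteq S$, with $X\ne\emptyset$, such that

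1) $f(S)\ge(1-\varepsilon)OPT$,
2) each level, including $L_0=X$, contains at most $M$ sites of $S\setminus I$,
3) $|S|\le k-|I|/M$.

*Proof:* Take an optimal solution, its shares, and a rooted spanning tree $T$ of maximum degree at most 6. Repeatedly mark a lowest vertex whose remaining subtree has share more than $\varepsilon\,OPT$, and set that subtree aside. Mark the root, and close the marked set under lowest common ancestors. Call the result $X$.

Then $|X|=O(1/\varepsilon)$. The forest $T-X$ has $q\le6|X|$ components. Each has share at most $\varepsilon\,OPT$ and at most two neighbors in $X$. If $q=0$, take $S=X$ and $I=\emptyset$.

For a component $C$ with one neighbor, put $s_C=|C|$. If $C$ has two neighbors, then $T-C$ splits $X$ into sets $X_1$ and $X_2$. Let $d=d_G(X_1,X_2)$, and put $s_C=|C|-(d-1)$.

In the latter case, consider the path through $C$ between its two neighbors. For each $1\le j<d/2$, it contains a site at distance $j$ from $X_1$ and another at distance $j$ from $X_2$. Both lie in $L_j$. If $d$ is even, it also contains a site of $L_{d/2}$. Call these $d-1$ sites *regular*. At most two lie on any level, and $C$ has exactly $s_C$ other sites.

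Choose $C_0$ maximizing $s_C$, and let $s=s_{C_0}$. Delete $C_0$. If it had two neighbors, add a shortest $X_1$–$X_2$ path, whose interior also has at most two sites on each level. The resulting set $S$ is connected, satisfies 1), and has at most $k-s$ sites.

Let $I$ consist of the sites of $S$ that are not marked, not regular and not on the new path. Then $|I|\le qs$, so any $M\ge13|X|$ gives 2) and 3). ∎

### B. Hop-Local Functions

We cut the solution along levels that contain few of its sites, and apply Theorem 1 between consecutive cuts. Small slabs incur no surplus because the number of routers is an integer. The set $I$ pays for the large slabs.

**Theorem 2.** Fix $\varepsilon$ and an integer $h\ge1$. If $f$ is $h$-hop-local with an $\alpha$-routine, then MCS on unit disk graphs has a randomized polynomial-time $(\alpha-\varepsilon)$-approximation using at most $k$ routers.

*Proof:* Take $M$ from Lemma 4, and put
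$$J=\lceil h/\varepsilon\rceil,\qquad\varepsilon'=\min\Bigl\{\varepsilon,\ \frac1{2M(J+1)},\ \frac1{2M(M+1)}\Bigr\}.$$

*Algorithm.* Try every set $X$ of at most $M$ sites. A *slab* consists of indices $0\le a<b\le n+h$, sets $Q_a\subseteq L_a$ and $Q_b\subseteq L_b$ of size at most $M$ with $Q_a\ne\emptyset$, a grouping of $Q_a\cup Q_b$, and a budget $m\le n$.

A slab defines an instance of Problem 2. Its terminals are $Q_a\cup Q_b$, and its other sites are those on the levels strictly between $a$ and $b$. Its objective is
$$A\mapsto f\bigl(A\cap(L_a\cup\dots\cup L_{b-h-1})\bigr).$$
This function is $h$-local and inherits the $\alpha$-routine. Solve all slabs by Theorem 1 with accuracy $\varepsilon'$. Repeat enough times that all of these polynomially many calls succeed with high probability.

Next, chain the slabs by dynamic programming, starting from $Q_0=X$. A state records the last index $b$, the set $Q_b$, its partition generated by the groups so far, and the number of sites used. Shared terminals are counted once. Every class generated by the groups must meet $Q_b$, except when $Q_b=\emptyset$. In that case there must be a single class, and the chain ends.

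Return the most valuable complete chain with at most $k$ sites. Its union is connected. The levels counted by different slabs are more than $h$ hops apart, so its value is at least the sum of the slab values.

*Analysis.* Take $S$, $X$ and $I$ from Lemma 4. Call a level *thin* if it misses $I$. Cut at level 0, at level $n+h$, and at every $J$-th thin level in between, with a random offset. A site lies in one of the $h$ levels just before a cut with probability at most $h/J\le\varepsilon$. Fix an offset for which these sites have total share at most $\varepsilon f(S)$.

Put $Q_j=S\cap L_j$ at each cut, stopping at the first empty one. In each slab, let $m$ be the number of sites of $S$, and group the terminals by the components of $S$ within the slab. Since $S$ is connected, these parts of $S$ are admissible and the slabs form a complete chain. The computed solutions have total value at least $\alpha(1-\varepsilon)^2f(S)$.

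Suppose that a slab contains $i$ sites of $I$. It has at most $J+1$ thin levels and at most $i$ other levels, so
$$m\le M(J+1)+(M+1)i.$$
Its computed solution has at most $m+\lfloor\varepsilon'm\rfloor$ sites. If $m<2M(J+1)$, the surplus is zero. Otherwise $m\le2(M+1)i$, and the surplus is at most $i/M$.

The cuts miss $I$, so the whole chain uses at most $|S|+|I|/M\le k$ sites. Rescaling $\varepsilon$ completes the proof. ∎

### C. General Local Functions

For a $\rho$-local function, sites on distant levels may interact, so slabs are no longer independent. We return to Algorithm 1 and enumerate a polylogarithmic number of sites at each step. In this subsection, hidden constants may depend on $\varepsilon$ and $\rho$.

Construct $H$ as in Section III-B, with no terminals, with $D$ a large multiple of $1/\varepsilon$, and with frame length a large multiple of $n$. Apply Lemma 3 with $\eta=c/\log n$ for a small constant $c$. Then $\tau=O(\log^2n)$.

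For a nonempty cell $a$, let $H_a$ be the subgraph of $H$ formed by its ports and the real segments with an end in $a$. It is connected, has $O(1)$ vertices, and meets $H_{a'}$ whenever $a$ and $a'$ have a link. Each vertex of $H$ lies in $O(1)$ such subgraphs. For a site $x$ in $a$, write $H_x=H_a$, and call $x$ *exposed* if $H_x$ contains an exposed vertex.

For a block $\beta$, let $H_\beta$ be the union of its frame and the subgraphs of its cells. Call $\beta$ *good* if $H_\beta$ contains no exposed vertex.

The *home* of a connected subgraph of $H$ is the first step that removes one of its vertices. The region of that step contains the subgraph. The home of a good block removes a pivot from $H_\beta$, so each step is the home of $O(\tau)$ good blocks. Two steps are *comparable* if they are equal or one is an ancestor of the other. Steps whose regions intersect are comparable.

**Definition 3.** A *certificate* consists of

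1) a set $N_t$ of $O(\log^4n)$ sites for each step $t$,
2) a tree on the disjoint union of the sets $N_t$, whose edges join sites of comparable steps,
3) an integer $b_\beta\ge0$ for each good block $\beta$.

The length of a tree edge is the hop distance between its ends. The *size* of the certificate is 1 plus the length of the tree plus $\sum_\beta b_\beta$.

To obtain a deployment, expand the tree edges into shortest paths. For each good block $\beta$ with home $t$, add the option that Line 5 of Algorithm 2 produces from $Z=N_t\cap\beta$ and $b_\beta$. The *value* of the certificate is the total value of these options. The deployment is connected, is no larger than the size of the certificate, and has at least its value.

**Claim 5.** Let $S$ be as in Lemma 4, with $f(S)>0$. With probability at least $1/2$, some certificate has size at most $k$ and value at least $\alpha(1-\varepsilon)f(S)$.

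*Proof:* By Markov's inequality, the following both hold with probability at least $1/2$:

- the sites of $S$ in cores of good blocks have total share at least $(1-\varepsilon)f(S)$;
- at most $O(\eta)|I|$ sites of $I$ are exposed.

Assume that they do. Choose a connected set $Z\subseteq S$ that has $O(1)$ sites in each cell and meets every cell occupied by $S$, as in Claim 3. Let $T$ be a spanning tree of $G[Z]$ of maximum degree at most 6.

Split $T$ recursively down to single sites. Each time, delete an edge that leaves at least $1/12$ of the sites on each side. The resulting *pieces* form a laminar family of depth $O(\log n)$. Thus $O(\log n)$ edges of $T$ leave any piece.

*Bad pieces.* Call $x\in Z$ *dirty* if the home $t$ of $H_x$ absorbs a vertex $u$ of $H_x$. Fix such a vertex, and let $r$ be the least power of two exceeding $d_H(u,\pi(u))$, with $r\ge1$. Let $P(x)$ be the largest piece that contains $x$ and has at most $\max\{1,\lambda r\}$ sites, where $\lambda>0$ is a small constant.

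If $y$ is $j$ hops from $x$, then all of $H_y$ is within distance $O(j+1)$ of $u$. For small enough $\lambda$, property (E) therefore shows that every $y\in P(x)$ is exposed and that $H_y$ lies in the region of $t$. When $P(x)=\{x\}$, this follows directly from the definitions.

Some site of $Z$ is unexposed, so $P(x)\ne T$. Comparing $P(x)$ with its parent gives $|P(x)|\ge\lambda r/12$. In particular, $r=O(n)$.

Call the maximal pieces among the $P(x)$ *bad*. They are disjoint and contain all dirty sites. For each bad piece fix one defining site, and give the piece that site's *type* $(t,\pi(u),r)$. Each step has $O(\tau\log n)$ types.

*Assigning sites to steps.* Assign the sites of a bad piece to the step in its type. Assign the sites of $Z$ in a good block to the home of the block. Assign every other $x\in Z$ to the home of $H_x$, which removes a pivot from $H_x$ because $x$ is not dirty.

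The last two rules give each step $O(\tau)$ sites. Under all three rules, $H_x$ lies in the region of the step assigned to $x$. Hence the ends of every edge of $T$ have comparable steps.

*Shrinking the bad pieces.* Consider the bad pieces of one type $(t,z,r)$. Their vertices $u$ are within distance $r$ of $z$ in $H$. Paths this short cannot use edges of frame length, so they follow real segments. As in Claim 2, all sites of these pieces are then within $O(r)$ hops of one another. They occupy $O(r)$ levels, so at most $c_1r$ of them lie outside $I$, for some constant $c_1$.

Case 1: The type has at most $2c_1r$ sites. It then has $O(1)$ pieces. In each piece, retain the sites incident with an edge leaving the piece, and the branching sites of the subtree that spans them. Replace the paths between retained sites by single edges, and discard the rest. This leaves $O(\log n)$ sites and does not increase the length.

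Case 2: The type has more than $2c_1r$ sites. At least half of them are exposed sites of $I$. Merge all sites of the type into one of them. Each edge leaving a piece $P$ becomes longer by $O(r)$ at that end. The increase due to $P$ is $O(r\log n)=O(|P|\log n)$.

After treating all types, take a spanning tree. Each step now has $O(\tau\log^2n)=O(\log^4n)$ sites, and edges still join comparable steps. The total length is at most
$$|Z|-1+O(\eta\log n)|I|\le|Z|-1+|I|/M$$
for small enough $c$.

Let $b_\beta$ be the number of sites of $S\setminus Z$ in $\beta$. The size of the certificate is at most $|S|+|I|/M\le k$. Every site of $Z$ in a good block was retained, so the value is at least
$$\alpha\sum_{\beta\text{ good}}f(S\cap C_\beta)\ge\alpha(1-\varepsilon)f(S).\qquad∎$$

**Theorem 3.** Fix $\varepsilon$ and $\rho$. If $f$ is $\rho$-local with an $\alpha$-routine, then MCS on unit disk graphs has a randomized $(\alpha-\varepsilon)$-approximation that uses at most $k$ routers and runs in time $n^{O(\log^5n)}$.

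*Proof:* By Claim 5, it suffices to find a most valuable certificate of size at most $k$. Its tree is connected and joins only comparable steps. Hence one step with nonempty $N_t$ is an ancestor of all the others. Guess this step, and process its subtree from the leaves.

A state at step $t$ lists the sets $N_{t'}$ for $t$ and its ancestors, which hold $O(\log^5n)$ sites in all. It also records their partition under the edges chosen so far, and the size used so far. We store the best value for each state.

The children of $t$ interact only through these listed sites, so their tables can be merged one at a time. At $t$, enumerate the edges from $N_t$ to the listed sites, and the numbers $b_\beta$ for the good blocks with home $t$. On leaving $t$, require every site of $N_t$ to be connected to a site of a proper ancestor. At the top, require a single component.

The numbers of states and transitions are $n^{O(\log^5n)}$. Rescaling $\varepsilon$ completes the proof. ∎

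## V. APPLICATIONS

**Corollary 2.** Theorems 1–3 and Corollary 1 hold with $\alpha=1-1/e$ for every function satisfying their locality assumptions. In Theorem 2, no constant larger than $1-1/e$ is attainable for all hop-local functions with polynomially many oracle queries.

*Proof:* Sviridenko's algorithm [6], applied to $A\mapsto f(Z\cup A)-f(Z)$, is a $(1-1/e)$-routine. If all sites lie in one cell, then every set is connected and every function is 1-hop-local. The lower bound for a cardinality constraint [10] then applies. ∎

Call $f$ *distance-based* with range $r_0$ if
$$f(S)=\sum_u\max_{v\in S}\psi_u(\|u-v\|),$$
where $u$ runs over a given finite set of users. Each $\psi_u$ must be nonnegative, nonincreasing, and zero beyond $r_0$. Such a function is nondecreasing, submodular and $2r_0$-local. MCC is of this form, and so is MTCC when rates do not increase with distance.

**Theorem 4.** Fix $\varepsilon$ and $r_0$. For MCS on unit disk graphs with a distance-based function of range $r_0$, randomized algorithms attain $(1-\varepsilon)OPT$

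1) in polynomial time with at most $(1+\varepsilon)k$ routers;
2) in quasi-polynomial time with at most $k$ routers;
3) in polynomial time with at most $k$ routers, provided that any two sites within distance $r_0$ of a common user are at most a fixed number $h$ of hops apart.

Without that proviso, $(1/2-\varepsilon)OPT$ is attainable in polynomial time with at most $k$ routers.

*Proof:* The proviso makes $f$ $h$-hop-local. It therefore suffices to give a $(1-\varepsilon)$-routine for equal costs.

Taking differences between consecutive values of $\psi_u$ expresses $f(S)$ as the total weight of the disks hit by $S$, with at most $n$ disks per user. Given $(Z,W,b)$, where the budget allows at least one site, discard the disks hit by $Z$ and those missed by $W$. The optimal gain is at least the largest remaining weight. Rounding and duplication thus give polynomially many unweighted disks, with an arbitrarily small relative loss.

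Chaplick et al. [7, Theorem 3] give a PTAS for maximum coverage on every class of instances that is closed under deleting sets and elements and has planar exchange graphs. This means that any two disjoint solutions admit a planar graph on their union in which each element covered by both solutions is covered by the two ends of an edge between them. A Delaunay triangulation is such a graph here, because the points in any disk induce a connected subgraph [11]. ∎

The proviso in 3) holds in each of the following cases.

- The service range is at most half the communication range. Then $h=1$.
- The two ranges are equal and every user position is a site. Then $h=2$. This includes budgeted connected dominating set on unit disk graphs.
- The sites form a full rectangular grid of spacing at most 1, as in the synthetic experiments of [1]. Then $h=O(r_0+1)$.

## VI. RELATED WORK

On general graphs, the bounds of [1] have been improved in [12] and [13]. The submodular orienteering algorithm of Belgi and Nutov [14] gives a logarithmic ratio for unit costs. These results allow arbitrary nondecreasing submodular functions, and their ratios are not constant.

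For local objectives, Huang, Li and Shi [2] gave a constant factor for budgeted connected sensor cover when the ratio of the two ranges is bounded. Khuller, Purohit and Sarpatwar [3] gave one for budgeted connected dominating set. Xu et al. [4] obtained the fraction $(1-1/e)/(2h+3)$ for $h$-hop independent functions, which correspond to our hop-local functions up to a shift in $h$. Wang et al. [5] improved this to $(1-1/e)/(2h+2)$, with a further improvement for $h=2$. The results of [3]–[5] hold on arbitrary graphs, whereas ours need unit disk graphs.

The closest technique is that of Le [15]. Following work on polylogarithmic treewidth [16], he embeds planar metrics into treewidth $O(\varepsilon^{-1}\log n)$ with expected distortion $1+\varepsilon$. Combined with single-exponential dynamic programming, this gives a PTAS for planar $k$-MST and related problems. Section III follows the same overall scheme, and logarithmic width is not itself new. We prove Lemma 3 directly because a distortion bound does not ensure that a prescribed long edge survives in the host graph, which is what the frames require.

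On unit disk graphs, approximation schemes are known for minimum-weight connected dominating set [17], which also uses representative partitions, and for Steiner tree [18]. In those problems, the set to be served is prescribed.

Several ingredients adapt earlier ideas. The shifted blocks come from Hochbaum and Maass [19]. Lemma 2 is a form of the Voronoi separators of Marx and Pilipczuk [20]. Random radii proportional to the distance from a terminal set are used in 0-extension [21], and building a distribution of decompositions by reweighting follows Räcke [22]. Charging errors to the excess over shortest paths comes from orienteering [23], [24].

## VII. CONCLUSION

For local submodular objectives on unit disk graphs, we have shown that the approximation ratio attainable without connectivity is also attainable with it, up to $\varepsilon$. This takes polynomial time with a $1+\varepsilon$ budget violation. For unit costs no violation is needed, and the time is polynomial for hop-local objectives and quasi-polynomial in general. In particular, coverage and distance-based throughput can be approximated arbitrarily well in these unit-cost settings.

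The running times have large exponents, and we make no claim of practical efficiency. Two questions remain open here: whether Theorem 3 can be made polynomial, and whether the factor 2 in Corollary 1 can be removed for heterogeneous costs.

## REFERENCES

[1] T.-W. Kuo, K. C.-J. Lin, and M.-J. Tsai, "Maximizing submodular set function with connectivity constraint: Theory and application to networks," *IEEE/ACM Trans. Netw.*, 2015.

[2] L. Huang, J. Li, and Q. Shi, "Approximation algorithms for the connected sensor cover problem," *Theor. Comput. Sci.*, 2020.

[3] S. Khuller, M. Purohit, and K. Sarpatwar, "Analyzing the optimal neighborhood: Algorithms for budgeted and partial connected dominating set problems," *SODA*, 2014.

[4] W. Xu et al., "An approximation algorithm for the $h$-hop independently submodular maximization problem and its applications," *IEEE/ACM Trans. Netw.*, 2023.

[5] Z. Wang et al., "Approximation algorithm and applications for connected submodular function maximization problems," *IEEE Trans. Netw.*, 2025.

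[6] M. Sviridenko, "A note on maximizing a submodular set function subject to a knapsack constraint," *Oper. Res. Lett.*, 2004.

[7] S. Chaplick, M. De, A. Ravsky, and J. Spoerhase, "Approximation schemes for geometric coverage problems," arXiv:1607.06665.

[8] N. Bousquet, W. Cames van Batenburg, L. Esperet, G. Joret, W. Lochet, C. Muller, and F. Pirot, "Packing and covering balls in graphs excluding a minor," arXiv:2001.04517.

[9] H. Bodlaender, M. Cygan, S. Kratsch, and J. Nederlof, "Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth," *Inf. Comput.*, 2015.

[10] G. Nemhauser and L. Wolsey, "Best algorithms for approximating the maximum of a submodular set function," *Math. Oper. Res.*, 1978.

[11] N. Mustafa and S. Ray, "Improved results on geometric hitting set problems," *Discrete Comput. Geom.*, 2010.

[12] G. D'Angelo, E. Delfaraz, and H. Gilbert, "Budgeted out-tree maximization with submodular prizes," *ISAAC*, 2022.

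[13] P. Cervenjak, J. Gan, N. Kakimura, S. W. Umboh, and A. Wirth, "A radius-sensitive approximation algorithm for connected submodular maximization," arXiv:2605.30053.

[14] A. Belgi and Z. Nutov, "Group Steiner tree and directed submodular orienteering," arXiv:2612.31745.

[15] H. Le, "Planar graphs embed into graphs with treewidth $O(\log n/\epsilon)$," arXiv:2611.31072.

[16] V. Cohen-Addad, H. Le, M. Pilipczuk, and M. Pilipczuk, "Planar and minor-free metrics embed into metrics of polylogarithmic treewidth with expected multiplicative distortion arbitrarily close to 1," *FOCS*, 2023.

[17] "A deterministic polynomial-time approximation scheme for minimum-weight connected dominating set on unit disk graphs," arXiv:2612.22616.

[18] S. Kisfaludi-Bak and D. Marx, "Approximation schemes for subset TSP and Steiner tree on geometric intersection graphs," arXiv:2603.26397.

[19] D. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, 1985.

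[20] D. Marx and M. Pilipczuk, "Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams," *ESA*, 2015.

[21] G. Călinescu, H. Karloff, and Y. Rabani, "Approximation algorithms for the 0-extension problem," *SODA*, 2001.

[22] H. Räcke, "Optimal hierarchical decompositions for congestion minimization in networks," *STOC*, 2008.

[23] A. Blum, S. Chawla, D. Karger, T. Lane, A. Meyerson, and M. Minkoff, "Approximation algorithms for orienteering and discounted-reward TSP," *SIAM J. Comput.*, 2007.

[24] K. Chen and S. Har-Peled, "The Euclidean orienteering problem revisited," *SIAM J. Comput.*, 2008.
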